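\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Exact complexity of nested Monte Carlo\\ with shared inner samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nested expectations $\E[f(\E[F(Y,Z)|Y])]$ with indicator payoffs $f$, when a draw of $Z$ may be used with several draws of $Y$. We determine, up to constants, the number of draws and evaluations of $F$ needed for an accuracy $\eps$. For the distribution function of $\E[F(Y,Z)|Y]$ and a kernel $F$ in the Schatten class $S_p$, it is $\eps^{-2}$ if $p<1$, $\eps^{-2}\log(1/\eps)$ if $p=1$, and $\eps^{-4+2/p}$ if $1<p\le2$. For a single threshold it is $\eps^{-2}(1+\sum_{n\le1/\eps}d_n/n)^2$, where $d_n$ bounds the Kolmogorov widths of the family $F(y,\cdot)$. The cost of unbiased simulation is therefore attained exactly when $p<1$, respectively when $\sum_n d_n/n<\infty$. No weak error expansion and no smoothness are needed.
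\end{abstract}

\noindent\emph{Keywords:} Multilevel Monte Carlo; Nested Monte Carlo; Common random numbers; Schatten classes; Kolmogorov widths; Complexity.

\noindent\emph{MSC 2020:} primary 65C05; secondary 65Y20, 41A46.

\section{Introduction}

Nested simulation computes $\E[f(X_0)]$, where $X_0=\E[F(Y,Z)|Y]$ and $Y$, $Z$ are independent. As $X_0$ cannot be sampled, it is replaced by a proxy, usually the mean $X_h$ of $1/h$ inner samples $F(Y,Z_k)$. The benchmark for an accuracy $\eps$ is the cost $\eps^{-2}$ that exact samples of $X_0$ would give. For an indicator payoff, which is the case of loss probabilities, the crude estimator costs $\eps^{-3}$ (see~\cite{GoJu10}).

The multilevel method of~\cite{Gi08} writes the expectation of a fine proxy as a telescopic sum and samples each difference separately. Its cost depends on the exponent in the strong error bound
\begin{equation}\tag{$SE_\beta$}
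\E\big[(f(X_h)-f(X_0))^2\big]\le Ch^\beta ,
\end{equation}
and has order $\eps^{-2}$ when $\beta>1$. Giorgi, Lemaire and Pag\`es~\cite{GiLePa20} obtain $\beta>1$ for the antithetic differences of a smooth payoff, but only $\beta<1/2$ for an indicator. They compensate by expanding the weak error to higher orders. If the expansion holds at every order, with coefficients of geometric growth, the weighted estimator of~\cite{LePa17} costs $\eps^{-2}\exp(c\sqrt{\log(1/\eps)})$; see also~\cite{Bo+25}. Adaptive inner sample sizes~\cite{BrDuMo11,GiHa19} give $\eps^{-2}\log^2(1/\eps)$, and so does preintegration under smoothness and monotonicity assumptions~\cite{XuWa26}.

This leaves the question of when indicator payoffs can be computed at the cost of unbiased simulation. Our answer uses a feature of the framework of~\cite{GiLePa20} that its estimators do not use. Since $Z$ is independent of $Y$, the function $F$ is a kernel on a product space, and the same $Z$ can serve many scenarios $Y$. We show that the gain is determined by how well this kernel is approximated in low rank. Theorem~\ref{th:law} gives the exact order of the cost for all thresholds at once, in terms of singular values. Theorem~\ref{th:prob} gives it for one threshold, in terms of Kolmogorov widths. The estimators are not given the approximating subspaces, and they use $Y$ and $Z$ only as arguments of $F$. The lower bounds hold for all adaptive algorithms.

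Information has been shared between scenarios in several ways before. Regression methods~\cite{WaWaZh24,Li+23} rely on a known smoothness class for the conditional expectation, and sample recycling~\cite{Zh+22} on known conditional densities. Multilevel parametric integration~\cite{HeSi99} shares samples on grids in the parameter space. The closest idea is that of Boyaval and Leli\`evre~\cite{BoLe10}, who use a few functions $F(y_i,\cdot)$ as control variates for all the others and study the gain numerically. Lower bounds for nested problems appear in~\cite{Wa+22,Ng26} and the references given there, in models where every inner sample is fresh. They do not cover shared samples. Other borrowed ideas are credited where they are used.

Section~\ref{sec:nested} describes the cost model and states the two theorems. Section~\ref{sec:useful} contains the tools common to both. Section~\ref{sec:law} deals with the distribution function and Section~\ref{sec:prob} with a single threshold.

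\section{Nested simulation with shared inner samples}\label{sec:nested}

A \emph{problem} consists of independent random variables $Y$, $Z$ with values in Polish spaces and a real Borel function $F$ with $F(Y,Z)\in L^2$. We write $\|\cdot\|$ for the norm of $H=L^2(\PP_Z)$ and set
\[
F_y=F(y,\cdot),\qquad \phi_0(y)=\E[F(y,Z)],\qquad X_0=\phi_0(Y),\qquad G(x)=\PP(X_0\le x).
\]
We call $F_y$ a \emph{section} of $F$.

An algorithm may draw a copy of $Y$, draw a copy of $Z$, or evaluate $F$ at any pair of points already drawn. Each of these operations costs one unit. It may randomize and take its decisions sequentially. For a class of problems and an error criterion, $\Cost(\eps)$ is the infimum of the worst expected cost, over the algorithms whose error is at most $\eps$ on the whole class. In all our lower bounds $Y$ and $Z$ are uniform on $[0,1)$, the algorithm may evaluate $F$ anywhere, and only evaluations are charged. We write $\asymp$ for equality up to multiplicative constants, for all small enough $\eps$.

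Let $s_1\ge s_2\ge\cdots$ be the singular values of the kernel $F$, so that the $s_k^2$ are the eigenvalues of $\E[F_Y\otimes F_Y]$. Given $0<p\le2$ and $q>2$, the first class is defined by
\begin{equation}\label{Sp}\tag{$S_p$}
\sum_{k\ge1}s_k^p\le1,\qquad \E\|F_Y\|^q\le1 .
\end{equation}
The moment condition holds if $\E|F(Y,Z)|^q\le1$. It is used only when $p<1$.

\begin{Theorem}[All thresholds]\label{th:law}
For the class~\eqref{Sp} and the error $\E\int_{-1}^1|\widehat G(x)-G(x)|\,dx$,
\[
\Cost(\eps)\asymp
\begin{cases}
\eps^{-2}&\text{if }0<p<1,\\
\eps^{-2}\log(1/\eps)&\text{if }p=1,\\
\eps^{-4+2/p}&\text{if }1<p\le2,
\end{cases}
\]
with constants depending only on $p$ and $q$. These orders are attained by a multilevel estimator whose sample sizes are all deterministic.
\end{Theorem}

The law of $X_0$ need not have a density. If $|X_0|\le1$, the $L^1$ distance between distribution functions is the Wasserstein distance, so all Lipschitz payoffs are estimated simultaneously as well.

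Given $L\ge2$ and any sequence $1\ge d_1\ge d_2\ge\cdots\ge0$, the second class is defined by
\begin{equation}\label{Wd}\tag{$W_d$}
\sup_y\|F_y\|\le1,\qquad
\sup_y\dist(F_y,V_n)\le d_n\ \ (n\ge1),\qquad
\PP(|X_0|\le t)\le Lt\ \ (t>0),
\end{equation}
for some unknown subspaces $V_n\subset H$ with $\dim V_n\le n$. The last condition holds when $X_0$ has a density bounded by $L/2$.

\begin{Theorem}[One threshold]\label{th:prob}
For the class~\eqref{Wd} and the root mean square error on $\PP(X_0\le0)$,
\[
\Cost(\eps)\asymp\eps^{-2}\Lambda(\eps)^2,\qquad \Lambda(\eps)=1+\sum_{n\le1/\eps}\frac{d_n}{n},
\]
with constants depending only on $L$. In particular $\Cost(\eps)=O(\eps^{-2})$ if and only if $\sum_n d_n/n<\infty$.
\end{Theorem}

For $d_n\equiv1$ this is the order $\eps^{-2}\log^2(1/\eps)$ of~\cite{GiHa19}. A decay as slow as $d_n=O((\log n)^{-1-\eta})$, $\eta>0$, removes both logarithms.

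The bounds equal to $1$ in the two classes are normalizations, and other values only change the constants in the upper bounds. Here are two examples.
\begin{itemize}
\item If $Y\in[0,1]^D$ and $\|F_y-F_{y'}\|\le C|y-y'|^\gamma$, one can take $d_n=O(n^{-\gamma/D})$. The series in Theorem~\ref{th:prob} then converges for every $D$ and every $\gamma>0$.
\item Let $F$ be a finite sum of terms, each of which is Lipschitz in mean square with respect to one bounded scalar feature of $y$. The features may be unknown and nonsmooth. Each term has $d_n=O(1/n)$, hence $s_k=O(k^{-3/2})$, because $\sum_{k>n}s_k^2\le d_n^2$. So Theorem~\ref{th:law} applies with any $p>2/3$, whatever the dimension of $Y$.
\end{itemize}

Both theorems are worst case statements about simulation cost. The linear algebra performed on stored values is not charged, and the constants are not optimized. The estimators are tuned using $(p,q)$, respectively $(d_n)$ and $L$.

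Below, $C$ and $c$ denote positive constants with the dependence allowed in the theorem being proved. For the upper bounds it is enough to reach an error $C\eps$, since dividing $\eps$ by a constant does not change the stated orders.

\section{Useful results}\label{sec:useful}

We first show that the span of randomly drawn sections is a good approximation space. The starting point is a comparison of determinants, of the kind used for greedy reduced bases in~\cite{DePeWo13}.

\begin{Lemma}\label{lem:det}
Let $V\subset H$ be a finite-dimensional subspace. Let $u_1,\dots,u_m\in H$ satisfy $\dist(u_i,V)\le1/4$ and $\dist(u_i,\Span(u_1,\dots,u_{i-1}))\ge1$. If $v_i$ is the orthogonal projection of $u_i$ on $V$, then
\[
8^m\le\det\Big(\Id_V+16\sum_{i=1}^m v_i\otimes v_i\Big).
\]
\end{Lemma}

\begin{proof}
Let $A$ and $A'$ be the Gram matrices of $(4v_i)$ and $(4u_i-4v_i)$. Then $A+A'$ is the Gram matrix of $(4u_i)$, so its determinant is at least $16^m$. As both matrices are positive semidefinite,
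\[
16^m\le\det(\Id+A+A')\le\det(\Id+A)\det(\Id+A').
\]
The last factor is at most $2^m$ by Hadamard's inequality, and $\det(\Id+A)$ equals the determinant in the statement.
\end{proof}

\begin{Lemma}[Random spans]\label{lem:span}
Let $x_1,x_2,\dots$ be i.i.d.\ square integrable random elements of $H$, and let $D_N=\dist(x_N,\Span(x_1,\dots,x_{N-1}))$. The sequence $(D_N)$ is stochastically nonincreasing, and the following bounds hold.

\noindent$(a)$ If the $s_k^2$ are the eigenvalues of $\E[x_1\otimes x_1]$ and $0<p<2$, then
\[
\sum_{k\ge0}2^{(1-p/2)k}\,\E[D_{2^k}^p]\le C_p\sum_{k\ge1}s_k^p .
\]
$(b)$ If $\|x_1\|\le1$ and $\dist(x_1,V)\le r$ a.s., where $\dim V\le n$ and $r\ge1/n$, then $\PP(D_N>4r)\le n^2/N$.
\end{Lemma}

\begin{proof}
We have $D_{N+1}\le\dist(x_{N+1},\Span(x_2,\dots,x_N))$, and the right side has the law of $D_N$.

\noindent$(a)$ Fix $\lambda>0$. We count the indices $N$ such that $D_N>\lambda\sqrt N$. Let $n$ be the number of $s_k$ larger than $\lambda$, let $e_1,\dots,e_n$ be corresponding orthonormal eigenvectors, and let $V$ be their span. Call $N$ exceptional if
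\[
\sum_{k\le n}\langle x_N,e_k\rangle^2/s_k^2>N\qquad\text{or}\qquad16\lambda^{-2}\dist(x_N,V)^2>N .
\]
Since $\sum_{N\ge1}\PP(\xi>N)\le\E[\xi]$ for $\xi\ge0$, the expected number of exceptional indices is at most $n+16\lambda^{-2}\sum_{k>n}s_k^2$.

Take any $m$ non-exceptional indices with $D_N>\lambda\sqrt N$. Lemma~\ref{lem:det} applies to the vectors $u_N=x_N/(\lambda\sqrt N)$. If $n=0$ it gives $m=0$. Otherwise the projections are $v_N=\Gamma\xi_N$, where $\Gamma=\mathrm{diag}(s_k/\lambda)_{k\le n}$ and $\|\xi_N\|\le1$. Using $\Id_V\le\Gamma^2$ and the inequality of arithmetic and geometric means,
\[
8^m\le\det(\Gamma^2)\det\Big(\Id_V+16\sum\xi_N\otimes\xi_N\Big)
\le\det(\Gamma^2)\Big(1+\frac{16m}{n}\Big)^n\le\det(\Gamma^2)\,16^ne^m .
\]
Hence $m\le\sum_{k\le n}\log(16s_k^2/\lambda^2)$. Adding the two counts,
\[
\sum_{N\ge1}\PP\big(D_N>\lambda\sqrt N\big)\le C\sum_{k\ge1}\log(1+s_k^2/\lambda^2).
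\]
Integration against $p\lambda^{p-1}d\lambda$ on $(0,\infty)$ gives $\sum_NN^{-p/2}\E[D_N^p]\le C_p\sum_ks_k^p$. We conclude by monotonicity, grouping the indices $2^{k-1}<N\le2^k$.

\noindent$(b)$ Take any $m$ indices with $D_i>4r$. Lemma~\ref{lem:det}, applied to the vectors $x_i/(4r)$, gives $8^m\le(1+m/(nr^2))^n\le(1+mn)^n$. If $t=m/n$ were larger than $n$, we would have $8^t\ge(1+t)^3>1+tn^2=1+mn$, a contradiction. So $m\le n^2$, and $N\,\PP(D_N>4r)\le\sum_{i\le N}\PP(D_i>4r)\le n^2$.
\end{proof}

We now turn a list of sections into a quadrature rule. Neither their means nor their inner products are known, so we work on a chain of empirical measures. The sampling density below is that of~\cite{CoMi17}, and the successive randomized projections follow~\cite{Kr19}.

\paragraph{Shared part.} Fix scenarios $y_1,y_2,\dots$ and integers $N_0\le N_1\le\cdots\le N_J$. Let $W_k=\Span(F_{y_i},\,i\le N_k)$. Set $\nu_{-1}=\PP_Z$, and let $\nu_k$ be the empirical measure of $m_k$ independent draws from $\nu_{k-1}$. We call $\nu_k$ a \emph{pool}. Evaluate $F_{y_i}$, $i\le N_k$, on the support of $\nu_k$. The total cost is at most $m_0+\sum_kN_km_k$.

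After this, one can compute an orthonormal basis $e_1,\dots,e_D$ of the image of $W_k$ in $L^2(\nu_k)$, where $D\le N_k$. Let $w=D^{-1}\sum_ie_i^2$. Given $a_k$ independent nodes $\zeta_\ell$ with law $w\,\nu_k$, define
\[
\Pi_kh=\sum_{i=1}^De_i\,\frac1{a_k}\sum_{\ell=1}^{a_k}\frac{e_i(\zeta_\ell)h(\zeta_\ell)}{w(\zeta_\ell)},
\]
with $\Pi_k=0$ if $D=0$.

\paragraph{Quadrature of depth $j\le J$.} For a square integrable function $g$, draw fresh nodes and set $h_{-1}=g$ and $h_k=h_{k-1}-\Pi_kh_{k-1}$ on the support of $\nu_k$. Let $\nu'$ be the empirical measure of $K$ fresh draws from $\nu_j$, and let
\begin{equation}\label{eq:quad}
T(g)=\sum_{k=0}^j\nu_k(\Pi_kh_{k-1})+\nu'(h_j).
\end{equation}
On the support of $\nu_k$, the function $g-h_k$ is a known element of $W_k$. So $T(g)$ needs at most $a_0+\dots+a_j+K$ evaluations of $g$.

\begin{Lemma}[Quadrature error]\label{lem:quad}
Let $R_{-1}=\|g\|$ and $R_k^2=\dist(g,W_k)^2+(N_k/a_k)R_{k-1}^2$. Averaging over the pools and the nodes,
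\[
\E\big[(T(g)-\E[g(Z)])^2\big]\le\sum_{k=0}^j\frac{R_{k-1}^2}{m_k}+\frac{R_j^2}{K}.
\]
\end{Lemma}

\begin{proof}
Generate $\nu_0$, the nodes of $\Pi_0$, $\nu_1$, the nodes of $\Pi_1$, and so on, in this order. Given $\nu_k$ and $h_{k-1}$, the $i$-th coefficient of $\Pi_kh_{k-1}$ has mean $\nu_k(e_ih_{k-1})$. The sum of the variances of the coefficients is at most
\[
\frac1{a_k}\int_{\{w>0\}}\frac{\sum_ie_i^2}{w}\,h_{k-1}^2\,d\nu_k\le\frac{N_k}{a_k}\nu_k(h_{k-1}^2).
\]
In $L^2(\nu_k)$, the functions $h_{k-1}$ and $g$ are at the same distance from $W_k$. The square of this distance is at most $\nu_k((g-g_k)^2)$, where $g_k$ is a fixed combination of the sections that is closest to $g$ in $H$. Now $\E[\nu_k]=\PP_Z$, and the conditional mean of $\nu_k$ is $\nu_{k-1}$. Pythagoras' theorem therefore gives
\[
\E[\nu_k(h_k^2)]\le\dist(g,W_k)^2+\frac{N_k}{a_k}\E[\nu_{k-1}(h_{k-1}^2)],
\]
and $\E[\nu_k(h_k^2)]\le R_k^2$ by induction. Finally, since $\Pi_kh_{k-1}=h_{k-1}-h_k$,
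\[
T(g)-\nu_{-1}(g)=\sum_{k=0}^j(\nu_k-\nu_{k-1})(h_{k-1})+(\nu'-\nu_j)(h_j).
\]
These terms are martingale differences, with second moments at most $R_{k-1}^2/m_k$ and $R_j^2/K$.
\end{proof}

\section{Distribution function and singular values}\label{sec:law}

\subsection{Strong convergence rate and cost}

\begin{Proposition}\label{prop:lawup}
The upper bounds of Theorem~\ref{th:law} hold.
\end{Proposition}

\begin{proof}
Draw $2^J$ scenarios from $\PP_Y$ and build the shared part with $N_k=2^k$ and $a_k=16\cdot2^k$. Denote the scenarios and the pools by $\mathcal D$. For a new scenario $Y$, let $T_j$ be the quadrature~\eqref{eq:quad} of depth $j$ applied to $F_Y$, with $K=K_j\ge2^j$. It costs at most $33K_j$.

Apply Lemma~\ref{lem:quad} conditionally on all the scenarios, and let $\rho_k=\E[R_k]$. Then
\begin{equation}\label{eq:strong}
\E|T_j-X_0|\le\sum_{k=0}^J\frac{\rho_{k-1}}{\sqrt{m_k}}+\frac{\rho_j}{\sqrt{K_j}},
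\qquad\rho_{-1}\le1,\qquad\rho_k\le\E[D_{2^k}]+\frac{\rho_{k-1}}4,
\end{equation}
where $D_N$ is defined from i.i.d.\ copies of $F_Y$.

Let $\widehat G(x)$ be the average of $n_0$ copies of $\un_{\{T_0\le x\}}$ plus, for each $1\le j\le J$, the average of $n_j$ copies of $\un_{\{T_j\le x\}}-\un_{\{T_{j-1}\le x\}}$. The two terms of a difference use the same $Y$. All copies use the same $\mathcal D$ and are independent given $\mathcal D$. Thus $\E[\widehat G(x)|\mathcal D]=\PP(T_J\le x|\mathcal D)$. We have $\int|\un_{\{u\le x\}}-\un_{\{v\le x\}}|\,dx=|u-v|$, and the integrand equals its own square. Separating conditional bias and variance, and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:err}
\E\int_{-1}^1|\widehat G-G|\le\E|T_J-X_0|+\Big(\frac4{n_0}+2\sum_{j=1}^J\frac{\E|T_j-T_{j-1}|}{n_j}\Big)^{1/2}.
\end{equation}
The total cost is at most $C\sum_{j\le J}(2^jm_j+K_jn_j)$.

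\smallskip\noindent\emph{Case $p\le1$.} We claim that
\begin{equation}\label{eq:sum}
\sum_{k\ge0}2^{(1/2+\eta)k}\rho_k\le C,
\end{equation}
with $\eta=0$ if $p=1$ and with some $\eta\in(0,1/2)$ if $p<1$. By the recursion in~\eqref{eq:strong}, it suffices to prove this with $\E[D_{2^k}]$ in place of $\rho_k$. For $p=1$ it is Lemma~\ref{lem:span}$(a)$. For $p<1$, the same lemma, the bound $\E[D_N^q]\le1$ and H\"older's inequality give
\[
\E[D_{2^k}]\le\E[D_{2^k}^p]^{\frac{q-1}{q-p}}\le C2^{-sk},\qquad
s=\frac{(q-1)(2-p)}{2(q-p)}=\frac12+\frac{(q-2)(1-p)}{2(q-p)}>\frac12 ,
\]
which proves the claim. Choose
\[
J=\Big\lceil\frac{\log_2(1/\eps)}{1+\eta}\Big\rceil,\qquad K_j=2^j,\qquad m_j=n_j=\big\lceil\eps^{-2}2^{-(1+\eta)j}\big\rceil .
\]
By~\eqref{eq:strong} and~\eqref{eq:sum}, $\E|T_j-X_0|\le C\eps+2^{-j/2}\rho_j$. This is at most $C\eps$ for $j=J$. The expression under the square root in~\eqref{eq:err} is at most
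\[
C\eps^2\Big(1+\sum_{j\le J}\big(\eps2^{(1+\eta)j}+2^{(1/2+\eta)j}\rho_j\big)\Big)\le C\eps^2 .
\]
The cost is at most $C\eps^{-2}\sum_{j\le J}2^{-\eta j}$, which is the stated order in both cases.

\smallskip\noindent\emph{Case $1<p\le2$.} Let $\gamma=2-2/p\in(0,1]$. We have $\E[D_{2^k}]\le C2^{-(1-\gamma)k/2}$, by Lemma~\ref{lem:span}$(a)$ and Jensen's inequality if $p<2$, and trivially if $p=2$. The same bound follows for $\rho_k$. Choose $J=\lceil\log_2(1/\eps)\rceil$ and
\[
K_j=\big\lceil2^{(1+\gamma)j}\big\rceil,\qquad n_j=\big\lceil\eps^{-2}2^{-j+\gamma(J-j)/2}\big\rceil,\qquad m_j=\big\lceil2^{\gamma j}n_j\big\rceil .
\]
Then $\rho_{k-1}/\sqrt{m_k}\le C\eps2^{-\gamma(J-k)/4}$, so $\E|T_j-X_0|\le C2^{-j}$ for $j\le J$. The right side of~\eqref{eq:err} is at most $C\eps$. The cost is at most $C\eps^{-2}\sum_{j\le J}2^{\gamma(J+j)/2}\le C\eps^{-2-\gamma}$.
\end{proof}

\subsection{Lower bounds}

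Consider an algorithm with error at most $\eps$ and expected cost at most $B$ on the class~\eqref{Sp}. In each construction we cut the range $[0,1)$ of $Y$ into $N$ equal intervals, called \emph{blocks}.

\begin{Proposition}\label{prop:lawlow}
We have $B\ge c\eps^{-2}$ if $p<1$, and $B\ge c\eps^{-4+2/p}$ if $1<p\le2$.
\end{Proposition}

\begin{proof}
Let $\eta=4\eps$, and cut the range of $Z$ into $m$ equal cells. Give block $i$ a uniform bit $\omega_i\in\{0,1\}$ and a uniform cell $\Delta_i$, all independent. For $y$ in block $i$, set
\[
F(y,z)=(i-1)\eta+\omega_i\,\eta m\,\un_{\Delta_i}(z).
\]
If $p<1$, take $N=1$ and $m=\lfloor\eta^{-2}\rfloor$. Then $F$ has rank at most one and its sections have norm at most $1$. If $p>1$, take $N=\lfloor1/(2\eta)\rfloor$ and $m=\lfloor N^{1-2/p}/(4\eta^2)\rfloor$. The first term of $F$ has rank one and norm at most $1/2$. The second has rank at most $N$, so its Schatten $p$-norm is at most $N^{1/p-1/2}\eta\sqrt m\le1/2$. Again $\|F_y\|\le1$. Thus~\eqref{Sp} holds in both cases.

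On the interval $I_i=((i-1)\eta,i\eta)$ we have $G=(i-\omega_i)/N$. Let $Q_i$ be the number of evaluations in block $i$. Compare the runs with $\omega_i=0$ and $\omega_i=1$, all other randomness being the same. They coincide unless the first run evaluates block $i$ on $\Delta_i$. That run does not depend on $\Delta_i$, so this has probability at most $\E[Q_i|\omega_i=0]/m\le2\E[Q_i]/m$. When the runs coincide, their errors on $I_i$ add up to at least $\eta/N$. Hence
\[
\eps\ge\sum_{i=1}^N\frac{\eta}{2N}\Big(1-\frac{2\E[Q_i]}m\Big)\ge2\eps\Big(1-\frac{2B}{Nm}\Big).
\]
So $B\ge Nm/4$, which gives both bounds.
\end{proof}

At $p=1$ the logarithm comes from many scales at once. We hide the binary digits of $X_0$ in noise, and we perturb only products of several digits. A few evaluations in a block then say very little about the fine scales. The reduction from interleaved evaluations to a single block is in the spirit of~\cite{LeVa21}, and the last step is Assouad's method (see~\cite{Ts09}).

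\begin{Proposition}\label{prop:crit}
If $p=1$, then $B\ge c\eps^{-2}\log(1/\eps)$. This remains true for the subclass of problems with $|F|\le1$.
\end{Proposition}

\begin{proof}
\emph{Step 1: the laws.} Let $J=\lfloor\frac12\log_{16}(1/\eps)\rfloor$, and let $j_0$ be the least integer with $16^{j_0}\ge J$. The \emph{levels} are $j=j_0+1,\dots,J$. For small $\eps$ there are at least $J/2$ of them. Write $x\in[0,1)$ as $\frac12+\sum_{i\ge1}2^{-i-1}b_i$, with digits $b_i\in\{-1,1\}$. The digits of level $j$ are $b_{4j-3},\dots,b_{4j}$.

Let $\mathcal A_j$ be the partition of $[0,1)$ into $16^{j-1}$ equal intervals. For $A\in\mathcal A_j$, set
\[
h_A=\un_A\,b_{4j-3}b_{4j-2}b_{4j-1}b_{4j},\qquad\Psi_A(x)=16^j\int_0^xh_A .
\]
The function $\Psi_A$ is supported on $A$ and consists of eight tents of height $\pm1$, so $\int\Psi_A^2=|A|/3$. A product of four digits is orthogonal on $A$ to all polynomials of degree at most three. Integrating by parts, $\Psi_A$ is orthogonal to affine functions. It is also affine on each interval of a finer level. Hence the $\Psi_A$ are pairwise orthogonal.

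Let $\tau>0$ satisfy $\tau16^J\le1/4$. For signs $\omega=(\omega_A)$, indexed by the intervals of all levels, let
\[
f_\omega=1+\tau\sum_j16^j\sum_{A\in\mathcal A_j}\omega_Ah_A,\qquad G_\omega(x)=x+\tau\sum_A\omega_A\Psi_A(x).
\]
Then $f_\omega$ is a density with values in $[1/2,3/2]$. It depends only on the first $4J$ digits, and its distribution function is $G_\omega$.

\smallskip\noindent\emph{Step 2: the kernels.} Let $K_j=16^{j-j_0}$. Independently in each block, draw $b_1,\dots,b_{4J}$ according to $f_\omega$. For each digit $b_i$ of level $j$, draw independently a vector $v_i$, uniform among the elements of $\{-1,1\}^{K_j}$ with sum $b_i\sqrt{K_j}$. Regard $v_i$ as a step function on $K_j$ equal cells of $[0,1)$. For $y$ in the block, set
\[
\widetilde F(y,z)=\frac12+\sum_{i\le4j_0}2^{-i-1}b_i+16^{-J}\Big(\{Ny\}-\frac12\Big)
+\sum_j\sum_{i=4j-3}^{4j}2^{-i-1}\sqrt{K_j}\,v_i(z),
\]
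where $\{\cdot\}$ is the fractional part.

The part that does not depend on $z$ has rank at most one and is bounded by $1$. The term of digit $i$ has rank at most $K_j$, hence trace norm at most $2^{-i-1}K_j$. The trace norm and the supremum of $|\widetilde F|$ are therefore at most $1+8J16^{-j_0}\le9$. So $F=\widetilde F/9$ belongs to the class, and $|F|\le1$.

The distribution function of $9X_0$ is an average of $N$ independent random distribution functions with mean $G_\omega$. Taking $N$ large and rescaling the output of the algorithm, we obtain an estimator $\widetilde G$ such that, for all $\omega$,
\begin{equation}\label{eq:ten}
\E_\omega\int_0^1|\widetilde G-G_\omega|\le10\eps .
\end{equation}

\smallskip\noindent\emph{Step 3: the information.} Let an evaluation at $(y,z)$ reveal $b_1,\dots,b_{4j_0}$ and all the values $v_i(z)$ of the block of $y$. Let $P_\omega$ be the law of the resulting record, including the internal randomness of the algorithm. Write $\omega^A$ for $\omega$ with the sign $\omega_A$ reversed. We prove the following bound on Kullback--Leibler divergences:
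\begin{equation}\label{eq:info}
\sum_A|A|\,\KL(P_\omega\|P_{\omega^A})\le C\tau^2JB .
\end{equation}

Let $\E_0$ refer to a block with independent fair digits. For each block, let $L_\omega$ be the $\E_0$-conditional expectation of $f_\omega$ given the entries revealed in it. The likelihood ratio $dP_\omega/dP_{\omega^A}$ is the product over the blocks of $L_\omega/L_{\omega^A}$, so the divergence is a sum over the blocks.

Fix a block, and condition on the other blocks and on the internal randomness. The algorithm becomes a deterministic sequential rule, which makes $Q$ evaluations in this block. For $A\in\mathcal A_j$, the contribution of the block is
\[
\E_0\Big[L_\omega\log\frac{L_\omega}{L_{\omega^A}}\Big]
\le\E_0\Big[\frac{(L_\omega-L_{\omega^A})^2}{L_{\omega^A}}\Big]
\le8\tau^216^{2j}\,\E_0\big[\bar h_A^{\,2}\big],
\]
where $\bar h_A$ is the conditional expectation of $h_A$ given the revealed entries.

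Let $M_{i,t}$ be the conditional mean of $b_i$ under $\E_0$ after $t\wedge Q$ evaluations in the block. The digits remain conditionally independent, and the conditional probabilities of the intervals of $\mathcal A_j$ sum to one. Thus
\[
\sum_{A\in\mathcal A_j}\bar h_A^{\,2}\le\prod_{i=4j-3}^{4j}M_{i,Q}^2\le\frac14\sum_{i=4j-3}^{4j}M_{i,Q}^4 .
\]
Suppose that $n_+$ entries $+1$ and $n_-$ entries $-1$ of $v_i$ are known, with $n_++n_-<K_j/4$. Given $b_i$, a new entry equals $\pm1$ with probability
\[
\frac{K_j/2\pm b_i\sqrt{K_j}/2-n_\pm}{K_j-n_+-n_-}.
\]
Since $K_j\ge16$, this is at least $1/8$. It changes by at most $2/\sqrt{K_j}$ when $b_i$ is reversed. By Bayes' formula, the first $K_j/4$ increments of the martingale $(M_{i,t})_t$ are bounded by $8/\sqrt{K_j}$. This martingale starts at $0$ and is bounded by $1$. The Burkholder--Davis--Gundy inequality gives
\[
\E_0[M_{i,Q}^4]\le\E_0[M_{i,K_j/4}^4]+\PP_0(Q>K_j/4)\le C\,\E_0\big[(1\wedge Q/K_j)^2\big].
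\]
The $K_j$ form a geometric sequence, so $\sum_jK_j(1\wedge Q/K_j)^2\le CQ$. As $|A|=16^{1-j}$ and $16^j\le16JK_j$, the block contributes at most $C\tau^2J\,\E_0[Q]$ to the left side of~\eqref{eq:info}. Finally $\E_0[Q]\le2\E_\omega[Q]$, because $f_\omega\ge1/2$. Removing the conditioning and summing over the blocks proves~\eqref{eq:info}.

\smallskip\noindent\emph{Step 4: conclusion.} Draw $\omega$ uniformly. Given the record, let $\omega'$ be an independent draw from the conditional law of $\omega$, and set $\Delta=G_\omega-G_{\omega'}$. By~\eqref{eq:ten}, $\E\int|\Delta|\le20\eps$.

The sign $\omega'_A$ is a randomized function of the record. By Pinsker's inequality,
\[
\PP(\omega'_A\ne\omega_A)\ge\frac12\Big(1-\E\sqrt{\KL(P_\omega\|P_{\omega^A})/2}\Big)
\ge\frac14\big(1-\E\,\KL(P_\omega\|P_{\omega^A})\big).
\]
Suppose that $B\le c\tau^{-2}$ with $c$ small. Orthogonality, \eqref{eq:info} and $\sum_A|A|\ge J/2$ give
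\[
\E\int\Delta^2=\frac43\tau^2\sum_A|A|\,\PP(\omega'_A\ne\omega_A)\ge\frac{\tau^2J}{12}.
\]
At each point at most $J$ of the $\Psi_A$ are nonzero, and both $\omega$ and $\omega'$ are uniform. So $\E\int\Delta^4\le48\tau^4J^2$. H\"older's inequality now gives $\E\int|\Delta|\ge c_1\tau\sqrt J$, with $c_1>0$ absolute.

Choose $\tau=21\eps/(c_1\sqrt J)$, which satisfies $\tau16^J\le1/4$ for small $\eps$. The two bounds on $\E\int|\Delta|$ contradict each other. Hence $B>c\tau^{-2}$, and $\tau^{-2}\asymp\eps^{-2}\log(1/\eps)$.
\end{proof}

Propositions~\ref{prop:lawup}, \ref{prop:lawlow} and~\ref{prop:crit} prove Theorem~\ref{th:law}.

\section{Indicator function and Kolmogorov widths}\label{sec:prob}

We now assume~\eqref{Wd}, and we write $f=\un_{(-\infty,0]}$ and $\delta_j=2^{-j}$.

\subsection{Strong convergence rate and cost}

A \emph{proxy of level $j$} is a random variable $T_j$ with the following two properties. It is computed from $Y$, from shared data $\mathcal D$ independent of $Y$, and from fresh randomness, at a cost bounded by a deterministic number $\kappa_j^24^j\ge1$. Moreover
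\begin{equation}\label{eq:proxy}
\forall\,t\ge\delta_j,\qquad
\PP\Big(|T_j-X_0|\ge\tfrac12(|X_0|\vee t)\Big)\le C\delta_j(\delta_j/t)^7 ,
\end{equation}
where the probability is also taken over $\mathcal D$.

Two facts will serve to check~\eqref{eq:proxy}. First, by the last condition in~\eqref{Wd},
\begin{equation}\label{eq:margin}
\E\Big[\Big(\frac{\delta_j}{|X_0|\vee t}\Big)^8\Big]
=8\delta_j^8\int_t^\infty v^{-9}\,\PP(|X_0|\le v)\,dv\le\frac{8L}7\,\delta_j(\delta_j/t)^7 .
\end{equation}
Second, let $T$ be the median of $15$ independent estimators of a number $x$, each with mean square error at most $\sigma^2$. A deviation of $T$ forces the same deviation for eight of them. Chebyshev's inequality, followed by Markov's inequality or by a union bound, gives
\begin{equation}\label{eq:median}
\PP(|T-x|\ge v/2)\le\min\big(8\sigma^2/v^2,\ C(\sigma/v)^{16}\big).
\end{equation}
In particular, the median of $15$ independent means of $16\cdot4^j$ fresh inner samples is a proxy of level $j$ with $\kappa_j\le C$. We call it the \emph{plain} proxy. It uses no shared data.

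As in~\cite{BrDuMo11,GiHa19}, fine proxies should mostly be computed near the threshold. We use a version in which rejected scenarios are continued with a small probability, so that rejection creates no bias. A device of this kind also appears in~\cite{Ng26}.

Fix $j\ge1$ and proxies $T_0,\dots,T_j$ attached to the same $Y$. Each is computed only when needed. For $0\le i<j$, set
\[
t_i=\delta_i2^{(j-i)/2}=\delta_j2^{3(j-i)/2}.
\]
The \emph{screening of level $j$} computes $T_0,T_1,\dots$ until the first $i<j$ such that $|T_i|>t_i$. Let $I$ be this index, with $I=j$ if there is none. With probability $\pi=4^{I-j}$ set $U_j=(f(T_j)-f(T_{j-1}))/\pi$, and otherwise set $U_j=0$. Let $U_0=f(T_0)$.

\begin{Lemma}[Screening]\label{lem:screen}
For $j\ge1$ we have $\E[U_j|\mathcal D]=\E[f(T_j)-f(T_{j-1})|\mathcal D]$ and $\PP(I=j)\le C\delta_j$. For $j\ge0$ we have $\E[U_j^2]\le C\delta_j$, and the expected cost of $U_j$, screening included, is at most
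\[
C2^jc_j^2,\qquad\text{where}\quad c_j^2=\sum_{i=0}^j2^{-(j-i)/2}\kappa_i^2 .
\]
\end{Lemma}

\begin{proof}
The conditional mean and the case $j=0$ are immediate. If $|T_i|\le t$ and $|X_0|>2t$, the event in~\eqref{eq:proxy} occurs at level $i$. So $\PP(|T_i|\le t)\le Ct$ for $t\ge\delta_i$. For $i\ge1$, the event $I\ge i$ implies $|T_{i-1}|\le t_{i-1}$. Therefore
\[
\PP(I\ge i)\le C\delta_j2^{3(j-i)/2},\qquad0\le i\le j,
\]
the case $i=0$ being trivial. This gives $\PP(I=j)\le C\delta_j$ and $\E[\pi]\le C\delta_j$. The expected cost is then at most $C\sum_{i\le j}\kappa_i^24^i\delta_j2^{3(j-i)/2}=C2^jc_j^2$.

Next,
\[
\E[U_j^2]=\sum_{i=0}^j4^{j-i}\,\PP\big(I=i,\ f(T_j)\ne f(T_{j-1})\big).
\]
If $f(T_k)\ne f(X_0)$, then $|T_k-X_0|\ge|X_0|$. Separating the event $|X_0|\le\delta_k$ and using~\eqref{eq:proxy}, we get
\begin{equation}\label{eq:mismatch}
\PP(f(T_k)\ne f(X_0))\le C\delta_k .
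\end{equation}
This bounds the term $i=j$. For $i<j$ we distinguish two cases.

If $|X_0|\le t_i/2$, then $I=i$ implies $|T_i-X_0|\ge t_i/2$. By~\eqref{eq:proxy}, this has probability at most $C\delta_i2^{-7(j-i)/2}=C\delta_j2^{-5(j-i)/2}$.

If $|X_0|>t_i/2$, then $f(T_j)\ne f(T_{j-1})$ implies $|T_k-X_0|\ge\frac12(|X_0|\vee t_i)$ for $k=j$ or $k=j-1$. This has probability at most $C\delta_j2^{-21(j-i)/2}$.

Both bounds are summable against $4^{j-i}$.
\end{proof}

Plain proxies have $\kappa_j$ of order one at every level, which leads to the factor $\log^2(1/\eps)$. We reduce $\kappa_j$ by taking sections drawn near the threshold as control variates. Their number must be small compared with both the inner and the outer sample size of the level. This explains the minimum in the next statement.

\begin{Proposition}[Cheaper proxies]\label{prop:cheap}
Let $0\le j\le J$, and set
\[
\ell=\big\lfloor\min(j,J-j)/22\big\rfloor,\qquad n=2^\ell,\qquad r=\max(d_n,1/n).
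\]
There is a proxy of level $j$ with $\kappa_j\le Cr$, whose shared data have expected cost at most $C2^{J+j}$. For $j=J$ it is the plain proxy.
\end{Proposition}

\begin{proof}
If $\ell=0$, then $r=1$ and we take the plain proxy. Assume $\ell\ge1$, and note that $n^{22}\le\min(2^j,2^{J-j})$.

\smallskip\noindent\emph{Choice of the sections.} Let $j'=j-2\ell$, so that $\delta_{j'}=n^2\delta_j$. Draw $M=n^{18}2^j$ scenarios. On each of them run the screening of level $j'$ with plain proxies, and accept the scenario if $I=j'$. Let $N$ be the number of accepted scenarios and $W$ the span of their sections. By Lemma~\ref{lem:screen}, $\E[N]\le CM\delta_{j'}=Cn^{20}$, and this selection has expected cost at most $CM2^{j'}=Cn^{16}4^j$.

A scenario $y$ with $|\phi_0(y)|\le\delta_{j'}$ is accepted with probability at least $1/2$. Indeed, the thresholds of this screening satisfy $t_i\ge2\delta_{j'}$. So~\eqref{eq:median}, with $\sigma^2=\delta_i^2/16$ and $v=t_i$, bounds the probability of rejection by $\sum_{i<j'}2^{-(j'-i)-1}\le1/2$.

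Apply Lemma~\ref{lem:span}$(b)$ with index $M+1$ to the i.i.d.\ vectors $F_{Y_i}\un_{\{Y_i\text{ accepted}\}}$. Given a new scenario $Y$, its acceptance is independent of $W$. We obtain
\begin{equation}\label{eq:bad}
\PP(\mathcal B)\le\frac{2n^2}M=2n^{-16}\delta_j,\qquad
\mathcal B=\big\{|X_0|\le n^2\delta_j,\ \dist(F_Y,W)>4r\big\}.
\end{equation}

\smallskip\noindent\emph{The proxy.} Use the quadrature of depth $0$ with $W_0=W$, $m_0=4^j$ and $a_0=K=\lceil r^24^j\rceil$. Build $15$ independent pools, and let $T_j$ be the median of the $15$ resulting quadratures of $F_Y$. Its cost is at most $30K\le60r^24^j$. The shared data have expected cost at most $Cn^{20}4^j\le C2^{J+j}$.

We have $N/a_0\le M/K\le n^{20}2^{-j}\le r^2$. Given $Y$ and the accepted scenarios, the $15$ quadratures are independent. By Lemma~\ref{lem:quad}, each has mean square error at most
\[
\sigma^2=\delta_j^2\big(2+\dist(F_Y,W)^2/r^2\big).
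\]
This is always at most $3n^2\delta_j^2$, and it is at most $18\delta_j^2$ if $\dist(F_Y,W)\le4r$.

Let $t\ge\delta_j$ and $v=|X_0|\vee t$. Outside $\mathcal B$, either $\sigma^2\le18\delta_j^2$ or $n^2\le v/\delta_j$. In both cases $(\sigma/v)^{16}\le C(\delta_j/v)^8$. On $\mathcal B$ we have $(\sigma/v)^{16}\le Cn^{16}(\delta_j/t)^{16}$. Now~\eqref{eq:proxy} follows from~\eqref{eq:median}, \eqref{eq:margin} and~\eqref{eq:bad}.
\end{proof}

\begin{Proposition}\label{prop:probup}
The upper bound of Theorem~\ref{th:prob} holds.
\end{Proposition}

\begin{proof}
Let $J=\lceil\log_2(1/\eps)\rceil$ and take the proxies of Proposition~\ref{prop:cheap}. The shared data $\mathcal D$ of all levels have expected cost at most $C4^J\le C\eps^{-2}$. Each value of $\ell$ occurs at no more than $44$ levels. Since $(d_n)$ is nonincreasing,
\[
\Sigma:=\sum_{j=0}^Jc_j\le C\sum_{j=0}^J\kappa_j\le C\sum_{0\le\ell\le J/44}(d_{2^\ell}+2^{-\ell})\le C\Lambda(\eps).
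\]
Let $\widehat P$ be the sum over $j\le J$ of the averages of $n_j=\lceil\eps^{-2}\delta_j\Sigma/c_j\rceil$ copies of $U_j$, all independent given $\mathcal D$. The conditional means telescope, and $T_J$ does not use $\mathcal D$. Hence $\E[\widehat P|\mathcal D]=\E[f(T_J)]$: the errors that the pools pass on to many scenarios at once cancel between levels. By~\eqref{eq:mismatch} and Lemma~\ref{lem:screen},
\[
\E\big[(\widehat P-\PP(X_0\le0))^2\big]\le C\delta_J^2+C\sum_{j=0}^J\frac{\delta_j}{n_j}\le C\eps^2 .
\]
The expected cost of the copies is at most $C\sum_j(\eps^{-2}c_j\Sigma+2^jc_j^2)\le C\eps^{-2}\Sigma^2$.
\end{proof}

\subsection{Lower bound}

We perturb the law of $X_0$ at all scales around the threshold, as is done with fresh inner samples in~\cite{Ng26} and the works cited there. Here the sign of $X_0$ is hidden in a small set of values of $Z$. This set is chosen independently for each block of scenarios, so sharing samples does not help to find it.

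\begin{Proposition}\label{prop:problow}
Let $\eps\le2^{-10}$. If an algorithm has root mean square error at most $\eps$ and expected cost at most $B$ on the class~\eqref{Wd}, then $B\ge c\eps^{-2}\Lambda(\eps)^2$.
\end{Proposition}

\begin{proof}
Let $J=\lfloor\log_2(1/(32\eps))\rfloor$. For $1\le j\le J$, let $m_j$ be the largest power of two not exceeding $\max(1,4^jd_{4^j}^2)$. Set $S=\sum_{j=1}^J2^{-j}\sqrt{m_j}$. We have
\[
2^{-j}\sqrt{m_j}\ge\max\big(2^{-j},d_{4^j}/\sqrt2\big),\qquad
\sum_{4^j\le n<4^{j+1}}\frac{d_n}n\le3d_{4^j},\qquad4^{J+1}>1/\eps .
\]
Hence $S\ge c\Lambda(\eps)$.

\smallskip\noindent\emph{The kernels.} Cut $[2^{-j},2^{1-j})$ into $N$ equal intervals, the blocks of level $j$. Give each of them a sign $\sigma$ and one cell $\Delta$ among the $m_j$ equal cells of $[0,1)$. For $y$ in this block, set
\[
F(y,z)=\sigma\,\frac y2\,m_j\un_\Delta(z).
\]
For $y<2^{-J}$, set $F(y,z)=y/2$.

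Then $|X_0|=Y/2$, so $\PP(|X_0|\le t)\le2t$. A section of level $j$ has norm at most $2^{-j}\sqrt{m_j}\le1$. Let $V_n$ be the space of step functions on $2^{\lfloor\log_2n\rfloor}$ equal cells. It contains the constants, and the sections of level $j$ if $m_j\le n$. If $m_j>n$, then $n<m_j\le4^jd_{4^j}^2$, so these sections have norm at most $d_{4^j}\le d_n$. Thus~\eqref{Wd} holds for every choice of signs and cells.

\smallskip\noindent\emph{Two random choices.} Take all cells and signs independent, with uniform cells. Under $P_0$ the signs are fair. Under $P_1$ the signs of level $j$ have mean
\[
\theta_j=16\eps\sqrt{m_j}/S\le16\eps2^j\le1/2 .
\]
The quantity to be estimated is now random. Its means $\mu_0$ and $\mu_1$ differ by $\frac12\sum_j2^{-j}\theta_j=8\eps$, and its standard deviation is at most $\eps$ if $N$ is large. So under $P_i$ the output is within $2\eps$ of $\mu_i$ in root mean square. Choosing the nearer of $\mu_0$ and $\mu_1$ gives a test whose two error probabilities are at most $1/4$. By Pinsker's inequality, the divergence $\KL$ of the record of the algorithm under $P_0$ from that under $P_1$ is at least $1/2$.

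\smallskip\noindent\emph{The information.} Work under $P_0$. Let $Q_j$ be the number of evaluations at level $j$, and $H_j$ the number of blocks of level $j$ whose cell is hit. Whether a cell is ever hit is independent of the sign of its block, and the likelihood ratio involves only the signs so revealed. Therefore
\[
\KL=-\frac12\sum_j\E[H_j]\log(1-\theta_j^2)\le\sum_j\theta_j^2\,\E[H_j].
\]
As long as fewer than $m_j/2$ cells of a block have been tried, an evaluation makes the first hit with conditional probability at most $2/m_j$. At most $2Q_j/m_j$ blocks receive $m_j/2$ evaluations or more. So $\E[H_j]\le4\E[Q_j]/m_j$, and
\[
\frac12\le\KL\le4\,(16\eps/S)^2B .
\]
This gives $B\ge S^2/(2048\,\eps^2)$.
\end{proof}

Propositions~\ref{prop:probup} and~\ref{prop:problow} prove Theorem~\ref{th:prob}.

\begin{thebibliography}{WaWaZh24}\small

\bibitem[Bo+25]{Bo+25} A.~Boumezoued, A.~Cherchali, V.~Lemaire, G.~Pag\`es and M.~Truc. Optimized multi-level Monte Carlo parametrization and antithetic sampling for nested simulations. arXiv:2510.18995.

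\bibitem[BoLe10]{BoLe10} S.~Boyaval and T.~Leli\`evre. A variance reduction method for parametrized stochastic differential equations using the reduced basis paradigm. \emph{Commun. Math. Sci.} 8 (2010).

\bibitem[BrDuMo11]{BrDuMo11} M.~Broadie, Y.~Du and C.~C.~Moallemi. Efficient risk estimation via nested sequential simulation. \emph{Management Sci.} 57 (2011).

\bibitem[CoMi17]{CoMi17} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3 (2017).

\bibitem[DePeWo13]{DePeWo13} R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37 (2013).

\bibitem[Gi08]{Gi08} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008).

\bibitem[GiHa19]{GiHa19} M.~B.~Giles and A.-L.~Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7 (2019).

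\bibitem[GiLePa20]{GiLePa20} D.~Giorgi, V.~Lemaire and G.~Pag\`es. Weak error for nested Multilevel Monte Carlo. \emph{Methodol. Comput. Appl. Probab.} 22 (2020). arXiv:1806.07627.

\bibitem[GoJu10]{GoJu10} M.~B.~Gordy and S.~Juneja. Nested simulation in portfolio risk measurement. \emph{Management Sci.} 56 (2010).

\bibitem[HeSi99]{HeSi99} S.~Heinrich and E.~Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity} 15 (1999).

\bibitem[Kr19]{Kr19} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49 (2019).

\bibitem[LePa17]{LePa17} V.~Lemaire and G.~Pag\`es. Multilevel Richardson--Romberg extrapolation. \emph{Bernoulli} 23 (2017).

\bibitem[LeVa21]{LeVa21} J.~C.~H.~Lee and P.~Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. \emph{Proc. ACM-SIAM SODA} (2021).

\bibitem[Li+23]{Li+23} R.~Liu, L.~Ding, W.~Wang and L.~Zou. Improved convergence rate of nested simulation with LSE on sieve. arXiv:2310.11756.

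\bibitem[Ng26]{Ng26} S.~P.~Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

\bibitem[Ts09]{Ts09} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wa+22]{Wa+22} Y.~Wang, T.~Z.~Baharav, Y.~Han, J.~Jiao and D.~Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

\bibitem[WaWaZh24]{WaWaZh24} W.~Wang, Y.~Wang and X.~Zhang. Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. \emph{Management Sci.} 70 (2024).

\bibitem[XuWa26]{XuWa26} Y.~Xu and X.~Wang. Nested multilevel Monte Carlo with preintegration for efficient risk estimation. arXiv:2604.03122.

\bibitem[Zh+22]{Zh+22} K.~Zhang, B.~M.~Feng, G.~Liu and S.~Wang. Sample recycling for nested simulation with application in portfolio risk measurement. arXiv:2203.15929.

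\end{thebibliography}
\end{document}
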